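# Deterministic Bayesian Auctions Can Beat the Linear Score Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of one object knows only the means of $n$ bidders' private values and a common upper bound, normalized to one. Suzdaltsev (2020) showed that a linear score auction has the best worst-case revenue among deterministic, dominant-strategy, ex post individually rational mechanisms. He left open whether dominant strategies have a maxmin foundation here, in the sense of Chung and Ely (2007). We show that they do not. If $n\ge3$, then for every vector of means in $(0,1)^n$ some deterministic Bayesian mechanism with interim participation guarantees strictly more, whatever the bidders believe. For fixed $n\ge 3$, as the sum $s$ of the means tends to zero, such mechanisms guarantee $(1+o(1))s/\ln(1/s)$. This is asymptotically optimal even among randomized mechanisms, whereas linear score auctions guarantee at most $s^2$.

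The gain requires that bidders can lose money ex post. If they cannot, the linear score auction is optimal among all deterministic Bayesian mechanisms. If each bidder's loss is capped, we find the best deterministic guarantee exactly, provided that the means are small and the cap is small relative to them.

## 1 Introduction

How much revenue can a seller secure if she knows little about demand and cannot commit to a lottery? Suzdaltsev (2020) studies a seller who knows only the bidders' mean values and an upper bound on values. Among deterministic mechanisms with dominant strategies and ex post participation, her best choice is a *linear score auction* (LSA), which ranks bidders by affine functions of their bids.

Dominant strategies are imposed because the seller does not know the bidders' beliefs. She could instead use any Bayesian mechanism and evaluate it under the least favorable beliefs. Chung and Ely (2007) proved that this freedom is worthless when the value distribution is known and regular. In a footnote to his introduction, Suzdaltsev leaves open whether the same is true in his model.

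We show that it is not, even though the seller still uses no lottery and the bidders play pure strategies. With three or more bidders the LSA can be beaten at every vector of means. For a fixed number $n\ge3$ of bidders and vanishing means, deterministic mechanisms asymptotically recover the entire value of randomization.

An example gives the idea. Let two bidders have values in $[0,1]$ with means $1/2$ and $1/4$. The best LSA guarantees about $0.104$. Suppose instead that bidder 2 is not allowed to buy. He chooses whether bidder 1 faces the price $1/4$ or the price $1/2$, and he keeps the proceeds. In return, he pays the seller the *average* of the proceeds that the two prices would have produced at bidder 1's bid. Whatever he believes, one of the prices is at least as good as the average, so he participates. The seller receives at least $(v_1-1/4)/2$ whichever price he picks, so her guarantee is at least $0.125$.

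This device gives up a buyer. Most of our work goes into keeping the bidders in the auction while they insure the seller, without giving them a reason to distort their bids. With low means, bidders vote on each other's reserve prices. With high means, one bidder chooses a small handicap for a rival. To reach the randomized benchmark, we arrange the bidders in a ring in which each sets a markup for his neighbor.

We then ask how the gain depends on the largest loss $\ell$ that a bidder may suffer ex post. At $\ell=0$ there is no gain. For small means and small $\ell$, the best deterministic guarantee is exactly
$$\sum_i\Big(\sqrt{1+(n-1)\ell}-\sqrt{1-m_i}\Big)^2,$$
which at $\ell=0$ is the guarantee of the optimal LSA. The case of two bidders with high means is settled only in part.

### 1.1 Relation to literature

The closest paper is Suzdaltsev (2020). Carrasco et al. (2018) solve the randomized problem for one buyer, and we borrow their log-uniform prices and equal-revenue distributions. Koçyiğit et al. (2020) and Che (2020) study randomized auctions with known means. It is known from these papers that *lotteries* can raise the guarantee by an unbounded factor. Our contribution is to obtain the gain without lotteries and to determine what it requires.

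Our solution concept is that of Chung and Ely (2007), who also show that their foundation can fail for an irregular known distribution. We use their construction of beliefs in section 7.2. Chen and Li (2018) extend the foundation to other environments. Bachrach et al. (2026) give a foundation for possibly randomized dominant-strategy auctions when expected order statistics are known. Börgers (2017) uses side bets to improve on dominant-strategy auctions at some beliefs. Our improvements are in the worst case.

Several ingredients have precedents. Bidders insure the seller in Eső and Futó (1999) and Bose et al. (2006), where she knows their prior. An uninformed seller draws on the bidders' common prior in Caillaud and Robert (2005) and Brooks (2013). In Börgers and Li (2019), one agent chooses from a menu using his beliefs about the others' preferences. Li and Dworczak (2021) show that a mechanism without dominant strategies can be better for the designer however agents resolve their strategic uncertainty. Our participation argument, in which a mixture of actions dominates opting out, is in that spirit.

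General methods for removing randomization do not apply here. Chen et al. (2019) assume independent atomless types with a known distribution, and jointly controlled lotteries (Aumann and Maschler, 1995) require mixed strategies.

### 1.2 Organization of the paper

Section 2 states the model and the three theorems, and section 3 collects the tools. Sections 4 and 5 prove the first two theorems. Section 6 derives the exact solution under limited liability. Section 7 contains extensions and section 8 concludes. Three proofs are deferred to the Appendix.

## 2 Model

**Notation.** We write $y^+=\max\{y,0\}$. Values are denoted by $v$ and bids by $b$. Auxiliary symbols are local to the construction in which they appear.

There are $n\ge2$ risk-neutral bidders with private values in $[0,1]$. The seller knows the vector of means $m\in(0,1)^n$. Let $s=\sum_i m_i$.

Let $T=\prod_iT_i$ be the universal type space with private values (Mertens and Zamir, 1985; Chung and Ely, 2007). A type $\tau_i$ consists of a value $v_i$ and a belief over $T_{-i}$. We use two standard properties. Every pair of a value and a belief is a type. Every private-value type space maps measurably into $T$ in a way that preserves values and beliefs.

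A *mechanism* $M$ consists of bounded measurable allocations $x_i(\tau)\ge0$, with $\sum_ix_i\le1$, and payments $t_i(\tau)$. Under each type's own belief, truthful reporting must be optimal and must give a nonnegative expected payoff. Write $u_i(\tau)=v_ix_i(\tau)-t_i(\tau)$.

**Definition 1.** A mechanism is *deterministic* if every $x_i$ takes values in $\{0,1\}$. It has *liability* $\ell\in[0,\infty]$ if $u_i(\tau)\ge-\ell$ for all $i$ and all $\tau\in T$.

The *guarantee* of $M$ is
$$\underline R(M)=\inf\Big\{\mathbb E_\nu\sum_it_i\ :\ \nu\in\Delta(T),\ \mathbb E_\nu v=m\Big\}.$$
As in Chung and Ely (2007), $\nu$ need not be a common prior for the bidders. Let $B_\ell(m)$ be the supremum of $\underline R$ over deterministic mechanisms with liability $\ell$. Let $B^{\rm rand}(m)$ be the supremum over all mechanisms.

The benchmark $D(m)$ is the best guarantee among deterministic, dominant-strategy, ex post individually rational mechanisms that elicit values. Thus $D\le B_0\le B_\ell\le B_\infty\le B^{\rm rand}$.

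For $r\in[0,1)^n$, the auction $LSA(r)$ gives bidder $i$ the score
$$\sigma_i=\frac{b_i-r_i}{1-r_i}.$$
The highest score wins if it is nonnegative. The winner $i$ pays $r_i+(1-r_i)\max_{j\ne i}\sigma_j^+$. Suzdaltsev (2020, Theorem 1 and section 5) proves that
$$D(m)=\max\Big\{\sum_i\frac{r_i(m_i-r_i)}{1-r_i}\ :\ r\in[0,1)^n,\ \sum_ir_i\le1\Big\},\tag{1}$$
and that $LSA(r^*)$ is optimal, where $r^*$ is the maximizer. His multipliers are $\lambda_i=r_i/(1-r_i)$.

The means are *low* if $\sum_i\sqrt{1-m_i}>n-1$. In that case $r_i^*=1-\sqrt{1-m_i}\in(0,m_i)$ and $\sum_ir_i^*<1$. Otherwise the means are *high* and $\sum_ir_i^*=1$. Bidder $i$ is *strictly included* if $r_i^*>0$. At least two bidders always are. Note that (1) gives $D(m)\le s^2$.

**Theorem 1.**

1. *If the means are low, or if at least three bidders are strictly included, then $B_\ell(m)>D(m)$ for every $\ell>0$.*
2. *If $n\ge3$, then $B_1(m)>D(m)$ for every $m\in(0,1)^n$.*

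**Theorem 2.** *Fix $n\ge3$. As $s\to0$, uniformly in how $s$ is divided among the bidders,*
$$B_\infty(m)=(1+o(1))\frac{s}{\ln(1/s)}\qquad\text{and}\qquad B^{\rm rand}(m)=(1+o(1))\frac{s}{\ln(1/s)}.$$

**Theorem 3.** *For all $n\ge2$ and all $m$, we have $B_0(m)=D(m)$. For all finite $\ell$,*
$$B_\ell(m)\le\sum_i\Big(\sqrt{1+(n-1)\ell}-\sqrt{1-m_i}\Big)^2.\tag{2}$$
*If $s\le1/(10n^2)$ and $\ell\le\min_im_i/(n+1)$, then a deterministic mechanism with liability $\ell$ attains this bound.*

## 3 Preparations for the proofs: switches and duality

A *threshold auction* is a measurable deterministic rule that selects at most one winner from the bids, such that a winner still wins after raising his bid. The winner pays the infimum of his winning bids, and losers pay nothing. Truthful bidding is then optimal against any rival bids and gives a nonnegative payoff.

**Definition 2.** An *auction with switches* has finitely many switches $\omega_1,\dots,\omega_N$. Each has finitely many positions and is held by one bidder. Bids and positions are submitted simultaneously, and the vector $\omega$ selects a threshold auction. The seller also makes a bounded measurable side payment $z_k(\omega_1,\dots,\omega_k,b)$, possibly negative, to the holder of switch $k$. We require:

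- **(S1)** $z_k$ depends neither on its holder's bid nor on his other switches.
- **(S2)** There are probability weights on the positions of switch $k$ under which the average of $z_k$ is nonnegative, for all values of its other arguments.
- **(S3)** Either $N=1$, or no bidder's allocation depends on the switches he holds.

The *net revenue* is the winner's payment, if there is a winner, minus $\sum_kz_k$. The weights in (S2) serve only to verify participation. Nobody draws from them.

**Lemma 1.** *Suppose that an auction with switches has net revenue at least $\varphi(b)$ for all $(\omega,b)$, where $\varphi$ is affine. Suppose also that each bidder's total side payment is always at least $-\ell$. Then some deterministic mechanism with liability $\ell$ guarantees at least $\varphi(m)$.*

**Proof.** Let every type bid his value. By (S1), this is optimal for all switch positions and all rival bids.

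If $N=1$, each type of the holder picks the first position that maximizes his expected total payoff. If $N>1$, define the strategies in the order $k=1,\dots,N$. Each type of the holder of switch $k$ picks the first position that maximizes his expectation of $z_k$, given truthful bids and the strategies already defined. These strategies are pure and measurable. By (S1) and (S3), switch $k$ affects its holder's payoff only through $z_k$. In both cases we therefore have an equilibrium on $T$.

By (S2), under any belief each switch has a position with a nonnegative expected side payment. So every type's expected payoff is nonnegative. The direct mechanism that plays these strategies is deterministic, has liability $\ell$, and collects at least $\varphi(v)$ at every type profile. $\square$

The revenue bound holds for all positions of the switches, so the seller does not have to predict them.

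The next lemma is a finite version of log-uniform pricing. The one after it is the duality step of Suzdaltsev (2020), carried over to type spaces. Both are proved in the Appendix.

**Lemma 2.** *Let $0<r<1$ and $0<\kappa<1/\ln(1/r)$. There is a finitely supported random variable $p\in[r,1]$ such that $\mathbb E[p\,\mathbf 1\{p\le y\}]\ge\kappa(y-r)^+$ for all $y\in[0,1]$.*

**Lemma 3.** *For every mechanism $M$ there is an affine function $\varphi$ such that $\varphi(m)=\underline R(M)$ and $\sum_it_i(\tau)\ge\varphi(v(\tau))$ for all $\tau\in T$.*

## 4 Proof of theorem 1

**Grand case I. The means are low.**

We state the construction with free parameters, because it is used again in section 6.

**Proposition 1.** *Let $r\in(0,1)^n$ and $e,C,G,H>0$. Put*
$$L=(n-1)e,\quad a_i=r_i+L,\quad A=\sum_ia_i,\quad K=A+nC,\quad \beta=\frac{\min_ir_i}{n-1}.$$
*Suppose that*
$$CG\ge eK,\qquad C+\frac{nG}{H}\le1-A,\qquad H(\beta+e+C)\le\beta.\tag{3}$$
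*Then some deterministic mechanism with liability $\max\{e,KH\}$ guarantees at least $\sum_ia_i(m_i-r_i)/(1-r_i)$.*

**Proof.** Each bidder $j$ holds a vote $\omega_j\in\{0,1\}$. Using the scores of $LSA(r)$, define
$$y_i=\max_{j\ne i}\sigma_j^+,\qquad h_i=\frac{H}{n-1}\sum_{j\ne i}\omega_j.$$
Let $i$ be the bidder with the highest score, with ties broken by index. He wins if $\sigma_i\ge h_i$, and then pays $r_i+(1-r_i)\max\{h_i,y_i\}$. Otherwise there is no sale.

The side payments are $z_j=f(y_j)+\omega_jg(y_j)$, where
$$f(y)=\min\{Cy,\ \beta(1-y)-ey\},\qquad g(y)=\begin{cases}-Ky,&y<H,\\ G,&y\ge H.\end{cases}$$
Conditions (S1) and (S3) are immediate. On $[0,1]$ we have $f\ge-e$. The last inequality in (3) gives $f(y)=Cy$ for $y\le H$. Hence $z_j\ge-\max\{e,KH\}$.

Put weight $C/K$ on $\omega_j=1$. The average of $z_j$ is zero if $y_j<H$, and is at least $-e+CG/K\ge0$ otherwise. This is (S2).

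It remains to show that net revenue is at least $\varphi=\sum_ja_j\sigma_j$.

*Case 1: $\sigma_i<0$.* There is no sale, all side payments vanish, and $\varphi<0$.

*Case 2: $0\le\sigma_i<h_i$.* There is no sale, and $y_j\le\sigma_i<H$ for all $j$. Some $j\ne i$ has $\omega_j=1$, and for him $y_j=\sigma_i$. Therefore
$$\sum_jz_j\le(nC-K)\sigma_i=-A\sigma_i\le-\varphi.$$

*Case 3: $\sigma_i\ge h_i$.* Let $w=\max\{h_i,y_i\}$. Since $y_j=\sigma_i$ for all $j\ne i$,
$$\sum_{j\ne i}z_j\le r_i(1-\sigma_i)-L\sigma_i+(n-1)\frac GHw.$$
Also $z_i\le(C+G/H)w$ and $\varphi\le a_i\sigma_i+(A-a_i)w$. When we add these three inequalities, the terms in $\sigma_i$ cancel. By (3),
$$\varphi+\sum_jz_j\le r_i+\Big(A-a_i+C+\frac{nG}H\Big)w\le r_i+(1-r_i)w.$$
The right side is the winner's payment. Lemma 1 now applies. $\square$

To finish Grand case I, take $r=r^*$ and let $\rho=1-\sum_ir_i^*>0$. Set $C=\rho/3$, $G=eK/C$ and $H=3nG/\rho$. As $e\to0$, we have $1-A\to\rho$ and $H\to0$. So for small $e$ the inequalities (3) hold and the liability is at most $\ell$. The guarantee exceeds (1), because $a_i>r_i^*$ and $m_i>r_i^*$.

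**Grand case II. The means are high.**

Write $r=r^*$ and let $S$ be the set of strictly included bidders. Bidders outside $S$ will never win. Define the *deficit* of bidder $j$ as
$$d_j=1-\sigma_j=\frac{1-b_j}{1-r_j}\ge0.$$
Since $\sum_{j\in S}r_j=1$, the affine function $1-\sum_{j\in S}r_jd_j$ equals $D(m)$ at $b=m$.

**Case 1: $|S|\ge3$.**

*Step 1: the auction.* Label the bidders so that $1\in S$. Fix $k\in S\setminus\{1\}$ and let $J=S\setminus\{k\}$. Put
$$\alpha=\frac{r_1}{1-r_k}\in(0,1),\qquad c=\min\{\alpha,1-\alpha\}.$$
Bidder $k$ holds the only switch, $\omega\in\{-1,1\}$. We write $\mathbb E$ for the average with equal weights. For a small $\delta>0$, let $\eta=c\delta/2$ and
$$h_1=1+\delta\omega,\qquad h_k=1-\eta,\qquad h_j=1\ \text{ for all other }j.$$
The bidder in $S$ with the smallest $h_jd_j$ wins, with ties broken by index. A winner $i$ pays at least $1-(1-r_i)q/h_i$, where $q=\min_{j\in S\setminus\{i\}}h_jd_j$.

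Define the following functions of $(d_j)_{j\in J}$:
$$F_0^\omega=\frac{1-r_k}{h_k}\min_{j\in J}h_jd_j,\qquad F_i^\omega=\Big(\frac{1-r_i}{h_i}-\frac{r_k}{h_k}\Big)\min_{j\in J\setminus\{i\}}h_jd_j\quad(i\in J).$$
Let $\Lambda^\omega$ be their maximum. The coefficient in $F_i^\omega$ is positive for small $\delta$, because $R_i:=1-r_i-r_k>0$.

If $k$ wins, he pays at least $1-F_0^\omega$. If $i\in J$ wins, then $d_k\ge q/h_k$, so his payment plus $r_kd_k$ is at least $1-F_i^\omega$. In both cases
$$\text{the winner's payment}\ \ge\ 1-r_kd_k-\Lambda^\omega.\tag{4}$$

*Step 2: averaging gives a strict gain.* Let $X=\sum_{j\in J}r_jd_j$. We claim that, for all small $\delta$, $\mathbb E\Lambda^\omega<1$ on the compact simplex $\{d\in\mathbb R_+^J:X=1\}$.

At $\delta=0$, each of the functions $F_a$, $a\in\{0\}\cup J$, is at most one on the simplex. The function $F_0$ equals one only where all the $d_j$ coincide. The function $F_i$ equals one only where $d_i=0$ and the remaining $d_j$ coincide. These $|J|+1$ points are distinct.

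Around the point belonging to $F_a$, choose a relatively open neighborhood $U_a$ on which $F_a$ exceeds all the other functions by a fixed margin. Choose $U_0$ so that also $(1-r_k)d_1>1/2$ on it. The functions $F_a^\omega$ converge uniformly as $\delta\to0$. So for small $\delta$ and both values of $\omega$, we have $\Lambda^\omega<1$ outside these neighborhoods and $\Lambda^\omega=F_a^\omega$ on $U_a$. It suffices to prove that $\mathbb EF_a^\omega<1$ on $U_a$.

For $a=0$, let $\bar d$ be the $r$-weighted average of the $d_j$ over $J\setminus\{1\}$. A minimum is at most any convex combination, so
$$\min_{j\in J}h_jd_j\le(\alpha-c\omega)(1+\delta\omega)d_1+(1-\alpha+c\omega)\bar d.$$
The right side has average $X/(1-r_k)-c\delta d_1$. Hence on $U_0$,
$$\mathbb EF_0^\omega\le\frac{1-c\delta(1-r_k)d_1}{1-\eta}<1.$$

For $i\in J$, bounding the minimum by the $r$-weighted average gives
$$\mathbb E\min_{j\in J\setminus\{i\}}h_jd_j\le1/R_i.$$
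If $i\ne1$, the coefficient in $F_i^\omega$ does not depend on $\omega$ and is smaller than $R_i$. If $i=1$, the minimum does not depend on $\omega$, and the average coefficient is
$$\frac{1-r_1}{1-\delta^2}-\frac{r_k}{1-\eta}=R_1-\frac{r_kc}{2}\delta+O(\delta^2)<R_1.$$
In both cases $\mathbb EF_i^\omega<1$, which proves the claim.

*Step 3: the side payment.* By continuity, compactness and homogeneity, there is $\gamma>0$ such that $\mathbb E\Lambda^\omega\le(1-\gamma)X$ for all $d\ge0$. Pay bidder $k$ the amount $z=\mathbb E\Lambda^\omega-\Lambda^\omega$. It does not depend on $b_k$ and has average zero. It tends to zero uniformly over bids as $\delta\to0$, so we can ensure that $z\ge-\ell$.

By (4), net revenue is at least $1-\sum_{j\in S}r_jd_j+\gamma X$. This affine function exceeds $D(m)$ at $b=m$. Lemma 1 completes the proof of part 1 of the theorem.

**Case 2: $|S|=2$ and $n\ge3$.**

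Say $S=\{1,2\}$. Put $X=r_1d_1+r_2d_2$ and $\rho=\min\{r_1,r_2\}$. At $b=m$ we have $X=1-D(m)>0$. Fix $\delta\in(0,1-D(m))$.

Bidder 3 holds the only switch, $\omega\in\{0,1\}$. Let $i$ be the bidder in $S$ with the smaller deficit, with ties broken by index, and let $j$ be the other. Bidder $i$ wins, except that there is no sale when $\omega=1$, $d_j\ge\delta$ and $d_i>d_j/2$. Both positions define threshold auctions.

Put weight $q=\rho\delta/4$ on $\omega=1$, and let $\bar P$ be the average of the proceeds. Under $\omega=0$ the proceeds are at least $1-r_jd_j=1-X+r_id_i$. Note that $X\le d_j$. There are three possibilities.

- If $d_j<\delta$, then $\bar P\ge1-X$ and $X<\delta$.
- If $d_j\ge\delta$ and $d_i\le d_j/2$, the proceeds under $\omega=1$ are at least $1-r_jd_j/2$. So $\bar P\ge1-X+q\rho X/2$.
- If $d_j\ge\delta$ and $d_i>d_j/2$, then $\bar P\ge1-X+\rho d_j/2-q\ge1-X+\rho X/4$.

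Thus in all cases $\bar P\ge1-X+\tfrac12q\rho(X-\delta)$, and the right side exceeds $D(m)$ at $b=m$. Pay bidder 3 the actual proceeds minus $\bar P$. This side payment has average zero and is at least $-1$, and net revenue equals $\bar P$. Lemma 1 gives $B_1(m)>D(m)$.

Together with part 1, this proves part 2. $\square$

## 5 Proof of theorem 2

**Step 1: an upper bound for all mechanisms.** Let the values be independent, with $\Pr(v_i\ge y)=\min\{1,a_i/y\}$ for $y\in(0,1]$. Choose $a_i\in(0,m_i)$ so that the mean, $a_i(1+\ln(1/a_i))$, equals $m_i$. Let this distribution be a common prior.

Bidder $i$'s interim allocation and payment form an incentive compatible and individually rational mechanism for a single buyer. Such a mechanism earns no more than the best posted price (Myerson, 1981; Riley and Zeckhauser, 1983), which earns $a_i$. Since $a_i\le s$, for every $n\ge2$ and $s<1$,
$$B^{\rm rand}(m)\le\sum_ia_i\le\frac{s}{1+\ln(1/s)}.\tag{5}$$

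**Step 2: the ring auction.** Fix $0<\varepsilon<1/(2n)$ and set
$$r=\varepsilon s,\quad \kappa=\frac{1-\varepsilon}{\ln(1/r)},\quad \kappa'=(1-3\varepsilon)\kappa,\quad \lambda=\frac{1-n\varepsilon}{1+\varepsilon}\kappa',\quad\theta=\frac{\lambda}{\varepsilon^2}.$$
Take $s$ so small that
$$\theta\le1,\qquad \varepsilon^4-\kappa'-n\lambda/\varepsilon\ge(n-2)\lambda.\tag{6}$$

Indices are taken modulo $n$. Write $i\succ j$ if $i$ outbids $j$, with ties broken by a fixed order. Let $y_i=\max_{j\notin\{i,i+1\}}b_j$. Two switches concern bidder $i$:

- A *waiver* $w_i\in\{0,1\}$ is held by bidder $i+2$. It has weight $\varepsilon$ on $w_i=1$.
- A *markup* $p_i$ is held by bidder $i+1$. It has weight $\varepsilon$ on $p_i=0$. The remaining weight follows the distribution in lemma 2 for $(r,\kappa)$.

In the ordering of the switches, all waivers precede all markups.

Say that $i$ *qualifies* if $i\succ j$ for all $j\notin\{i,i+1\}$ and $b_i\ge y_i+p_i$. This condition does not involve $b_{i+1}$. Let $E_i$ be the event that $i$ ranks first and $i+1$ ranks second. Bidder $i$ wins if either

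- (a) $i$ qualifies, $i+1$ does not qualify, and $b_i\ge w_i\theta b_{i+1}$; or
- (b) $w_i=1$ and $E_i$ holds.

Suppose that $i$ ranks first. Then only $i$ and $i-1$ can qualify, and under $E_i$ bidder $i-1$ cannot. Hence there is at most one winner. Raising a bidder's own bid preserves both (a) and (b), so this is a threshold auction. If $i$ wins, his price $P$ satisfies
$$P\ge y_i+(1-w_i)p_i,\qquad P\ge w_i\theta b_{i+1}.\tag{7}$$
Bidder $i$'s allocation depends only on the switches $w_i$, $p_i$ and $p_{i+1}$. He holds $w_{i-2}$ and $p_{i-1}$. Since $n\ge3$, condition (S3) holds.

Define
$$c_i=\mathbf 1\{i\text{ qualifies}\}\big(\varepsilon^3y_i+(1-2\varepsilon)(1-w_i)p_i\big),$$
$$g_i=w_i\big(\varepsilon\theta\min\{b_i,b_{i+1}\}-\kappa'b_i\big).$$
Let $\bar c_i$ be the average of $c_i$ over $p_i$, and let $\bar g_i$ be the average of $g_i$ over $w_i$. The holder of $p_i$ receives $c_i-\bar c_i$. The holder of $w_i$ receives $g_i-\bar g_i$. Conditions (S1) and (S2) hold by construction.

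**Step 3: the proceeds nearly cover these payments.** From now on, $i$ is the bidder who ranks first, and $P$ denotes the proceeds, which are zero if there is no sale. We claim that
$$P-\sum_jc_j-\varepsilon\theta\sum_jw_j\min\{b_j,b_{j+1}\}\ \ge\ -\varepsilon^3\theta b_i-n\varepsilon\theta y_i.\tag{8}$$
We have $\min\{b_j,b_{j+1}\}\le y_i$ unless $j=i$ and $E_i$ holds. So it suffices to show that
$$P+\varepsilon^3\theta b_i\ \ge\ c_i+c_{i-1}+\varepsilon\theta w_ib_{i+1}\mathbf 1\{E_i\}.$$

*Case 1: $i$ wins.* If $i-1$ qualifies, then
$$c_{i-1}\le(1-2\varepsilon)(y_{i-1}+p_{i-1})\le(1-2\varepsilon)b_{i-1}\le(1-2\varepsilon)y_i.$$
Otherwise $c_{i-1}=0$. By (7), $c_i+c_{i-1}\le(1-\varepsilon)P$ and $\varepsilon\theta w_ib_{i+1}\le\varepsilon P$.

*Case 2: $i$ does not win.* A first-ranked bidder who qualifies always wins, so $c_i=0$. By (b), $w_i\mathbf 1\{E_i\}=0$. If $i-1$ does not qualify, there is nothing to prove. If he qualifies and wins, then $P\ge c_{i-1}$ by (7). If he qualifies and loses, then $w_{i-1}=1$ and $b_{i-1}<\theta b_i$. In that case $c_{i-1}=\varepsilon^3y_{i-1}\le\varepsilon^3\theta b_i$.

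This proves (8).

**Step 4: net revenue.** The first-ranked bidder qualifies exactly when $p_i\le b_i-y_i$. By lemma 2,
$$\bar c_i\ge\varepsilon^4y_i+(1-w_i)\kappa'(b_i-y_i-r).$$
All other $\bar c_j$ are nonnegative. Moreover,
$$\sum_j\bar g_j\ge\lambda b_{i+1}-n\varepsilon\kappa'b_i,\qquad \kappa'\sum_jw_jb_j\ge w_i\kappa'(b_i-y_i-r).$$
Adding these inequalities to (8) shows that net revenue is at least
$$\big((1-n\varepsilon)\kappa'-\varepsilon\lambda\big)b_i+\lambda b_{i+1}+\big(\varepsilon^4-\kappa'-n\lambda/\varepsilon\big)y_i-\kappa'r.$$
The coefficient of $b_i$ equals $\lambda$. By (6), the expression is therefore at least $\lambda\sum_jb_j-\kappa'r$. Lemma 1 gives
$$B_\infty(m)\ge(\lambda-\varepsilon\kappa')s=(1-O(n\varepsilon))\frac{s}{\ln(1/(\varepsilon s))}.$$
Let $s\to0$ and then $\varepsilon\to0$, and compare with (5). $\square$

## 6 Parametric solutions: proof of theorem 3

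Put $L=(n-1)\ell$.

**Proposition 2.** *For finite $\ell$,*
$$B_\ell(m)\le\sum_i\ \max_{0\le r\le m_i}\frac{(r+L)(m_i-r)}{1-r}.\tag{9}$$
*Moreover, $B_0(m)=D(m)$.*

**Proof.** Take a deterministic mechanism with liability $\ell$, and let $\varphi(v)=\lambda\cdot v-c$ be given by lemma 3. Set $r_i=(\lambda_i-L)/(1+\lambda_i)$ if $\lambda_i>L$, and $r_i=0$ otherwise. In the first case $\lambda_i(1-r_i)=r_i+L$.

We claim that $\varphi(r)\le0$. Otherwise $\varphi(v)>0$ at $v=\theta r$ for some $\theta\in(0,1)$. Let $\tau$ be the type profile at which $v$ is common knowledge. Participation gives $u_j(\tau)\ge0$ for all $j$, and revenue at $\tau$ is positive. So there is a winner $i$ with $v_i>0$. It follows that $\lambda_i>L$ and $v_i<r_i$.

Let $\tau_i'$ be the type who has value one and is certain of $\tau_{-i}$. He can report $\tau_i$, so $u_i(\tau_i',\tau_{-i})\ge1-v_i$. At this profile total surplus is at most one, and the other bidders together lose at most $L$. Revenue is therefore at most $v_i+L$. But it is also at least
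$$\varphi(1,v_{-i})=\varphi(v)+\lambda_i(1-v_i)>r_i+L>v_i+L.$$
This contradiction proves the claim.

Hence $\varphi(m)\le\sum_i\lambda_i(m_i-r_i)$. If $\lambda_i>L$, the $i$th term equals $(r_i+L)(m_i-r_i)/(1-r_i)$. Otherwise it is at most $Lm_i$. This proves (9).

Now let $\ell=0$, so that $r_i=\lambda_i^+(1-r_i)$ for every $i$. The claim says that $c\ge\sum_i\lambda_i^+r_i$. Revenue never exceeds one, and evaluating $\varphi$ at $v_i=\mathbf 1\{\lambda_i>0\}$ gives $c\ge\sum_i\lambda_i^+-1$. Together these bounds imply that, for all $v\in[0,1]^n$,
$$\varphi(v)\le\sum_ir_i\sigma_i-\Big(\sum_ir_i-1\Big)^+,$$
where the $\sigma_i$ are the scores of $LSA(r)$ at $b=v$.

If all scores are negative, the right side is at most zero. Otherwise let $i$ be the winner in $LSA(r)$, and put $y=\max_{j\ne i}\sigma_j^+$. Since $\sum_jr_j\sigma_j\le r_i+y\sum_{j\ne i}r_j$, the right side is at most $r_i+(1-r_i)y$, which is his payment. So $LSA(r)$ guarantees at least $\varphi(m)$, and $B_0=D$. $\square$

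With $x=1-r$, the fraction in (9) equals
$$(1+L)+(1-m_i)-x-\frac{(1+L)(1-m_i)}{x}.$$
By the inequality of arithmetic and geometric means, this is at most $(\sqrt{1+L}-\sqrt{1-m_i})^2$, which proves (2). Equality holds at
$$r_i=1-\sqrt{(1+L)(1-m_i)}.\tag{10}$$

It remains to attain the bound when $s\le1/(10n^2)$ and $\ell\le\min_im_i/(n+1)$. If $\ell=0$, the means are low and $LSA(r^*)$ attains it. Otherwise apply proposition 1 with $e=\ell$ and the reserves (10). We have
$$r_i\ge\frac{m_i-L}{2}\ge\ell,\qquad a_i=r_i+L\le m_i+L\le2m_i,$$
so $A\le1/(5n^2)$. Choose
$$C=\frac An,\qquad G=2n\ell,\qquad H=\frac52n^2\ell.$$
Then $K=2A$, so $CG=eK$ and $KH=5n^2A\ell\le\ell$. Next, $nG/H=4/5$ and $A+C\le3/40$, which gives the second inequality in (3). Finally, $\beta+e=\min_ia_i/(n-1)\le A/n$, so
$$H(\beta+e+C)\le\frac{2AH}{n}\le\frac\ell n\le\beta.$$
Thus (3) holds, the liability is $\ell$, and the guarantee is the right side of (2). This completes the proof of theorem 3. $\square$

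The base reserves (10) lie below those of the optimal LSA, and the bidders' votes raise them. Small liability already has a large relative effect. With a common mean $\mu$ and $\ell=\mu/(n+1)$, the ratio $B_\ell/D$ tends to $(2n/(n+1))^2$ as $\mu\to0$.

## 7 Extensions

### 7.1 All levels of liability

Between the ranges of theorems 2 and 3 we can determine the order of the optimal guarantee.

**Proposition 3.** *Let $n\ge2$, $s\le1/2$ and $\ell\in[0,\infty]$. Up to positive factors that depend only on $n$, $B_\ell(m)$ equals*
$$s\cdot\min\Big\{s+\ell,\ \frac1{\ln(1/s)}\Big\}.$$

**Proof.** The bound (9) gives $B_\ell\le s(s+(n-1)\ell)$, and (5) gives the other upper bound.

For the lower bound, suppose that bidder 1 has the largest mean, $\mu\ge s/n$. Take $r\in(0,\mu)$, and take $\kappa$ and $p$ as in lemma 2. Offer the object to bidder 1 alone, at a price that bidder 2 chooses from the support of $p$. With $\theta=\min\{1,\ell/\kappa\}$, pay bidder 2
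$$z=\theta\big(p\,\mathbf 1\{p\le b_1\}-\kappa(b_1-r)\big).$$
Then $z\ge-\ell$, its average is nonnegative, and net revenue is at least $\theta\kappa(b_1-r)$. Lemma 1 gives
$$B_\ell(m)\ge(\mu-r)\min\Big\{\ell,\frac1{\ln(1/r)}\Big\}.\tag{11}$$
Take $r=\mu/2$, and combine (11) with $B_\ell\ge D\ge\mu^2/4$, which follows from (1). $\square$

For $n=2$ and $s\to0$, taking $r=\mu/\ln(1/\mu)$ in (11) gives $B_\infty\ge(1/2-o(1))s/\ln(1/s)$. So the ratio $B_\infty/D$ is unbounded with two bidders as well.

### 7.2 Two bidders with high means

With equal means all bidders are strictly included. Theorem 1 then says that, for $n\ge3$, any positive liability allows an improvement. This statement is false for two bidders.

**Proposition 4.** *Let $n=2$, $0\le\ell<1/2$, and $m_1=m_2=\mu\ge7/8+\ell/4$. Then $B_\ell(m)=D(m)=2\mu-1$.*

The proof is in the Appendix. Limited liability forces a sale whenever both values are high, and suitable beliefs then force the seller to leave the bidders the same total rents as in a second-price auction.

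## 8 Conclusion

For a seller who knows only means and cannot randomize, the optimality of the linear score auction rests on ex post participation. That requirement alone makes it optimal among deterministic Bayesian mechanisms. With interim participation and at least three bidders it is never optimal, and for small means it loses an unbounded factor. Several questions remain open.

- **Two bidders.** We have not determined whether the LSA can be beaten at high means outside the range of proposition 4. For $n=2$ and small means, our bounds on $B_\infty$ differ by a factor of up to two.
- **Exact values.** For $\ell>0$ we know $B_\ell$ exactly only in the ranges of theorem 3 and proposition 4.
- **Common priors.** All our constructions, and the upper bound (5), remain valid if Nature must use a common prior. The proofs of propositions 2 and 4 use beliefs that do not come from Nature's distribution.

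## Appendix: missing proofs

**Proof of lemma 2.** Let $\rho=r^{-1/N}$ and $p_j=r\rho^j$, and let $p$ be uniform on $\{p_0,\dots,p_{N-1}\}$. For $y\in[p_j,p_{j+1}]$ with $0\le j<N$,
$$\mathbb E[p\,\mathbf 1\{p\le y\}]\ge\frac1N\sum_{k=0}^jp_k=\frac{p_{j+1}-r}{N(\rho-1)}\ge\frac{y-r}{N(\rho-1)}.$$
Since $N(\rho-1)\to\ln(1/r)$, any large $N$ works. For $y<r$ there is nothing to prove. $\square$

**Proof of lemma 3.** For $w\in[0,1]^n$, let $V(w)$ be the infimum of expected revenue over distributions on $T$ whose mean values are $w$. The function $V$ is finite and convex. At the interior point $m$ it therefore has an affine minorant $\varphi$ with $\varphi(m)=V(m)=\underline R(M)$. The point mass at $\tau$ shows that $\sum_it_i(\tau)\ge V(v(\tau))\ge\varphi(v(\tau))$. $\square$

**Proof of proposition 4.** The means are high and $r^*=(1/2,1/2)$, so $D(m)=2\mu-1$. Suppose that a deterministic mechanism with liability $\ell$ guarantees more, and let $\varphi$ be given by lemma 3. Put $\delta=4(1-\mu)$ and $I=[1-\delta,1]$.

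*Step 1: the object is sold whenever both values lie in $I$.* Revenue at a common-knowledge profile is at most one, so $\psi=1-\varphi$ is nonnegative on $[0,1]^2$. For each $v\in I^2$ we can write $m=\frac14v+\frac34v'$ with $v'\in[0,1]^2$. Hence
$$\psi(v)\le4\psi(m)<8(1-\mu)\le1-2\ell.$$
So revenue exceeds $2\ell$ at every type profile with values in $I^2$. Without a sale, it would be at most $2\ell$.

*Step 2: information rents.* Let $\nu$ choose one bidder with probability $1/2$ each, give him value one, and draw the other bidder's value uniformly from $I$. Both means equal $\mu$.

Identify types with values in $I$. Following Chung and Ely (2007), let type $y$ of bidder $i$ hold the belief $\nu(\cdot\mid v_i\ge y)$ about his opponent. This belief is proportional to Lebesgue measure on $I$ plus an atom of size $1-y$ at one. Define
$$U(y)=\int_Iu_1(y,w)\,dw+(1-y)u_1(y,1),\qquad g(y)=\int_Ix_1(y,w)\,dw-u_1(y,1).$$
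Participation gives $U\ge0$. A type $y'>y$ does not gain by reporting $y$. Dropping a nonnegative term from this constraint, we obtain
$$U(y')\ge\int_I\big[u_1(y,w)+(y'-y)x_1(y,w)\big]dw+(1-y')u_1(y,1)=U(y)+(y'-y)g(y).$$
The function $g$ is bounded, so $U(y)+y\sup|g|$ is nondecreasing, and $U'\ge g$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Hence $U(1)\ge U(1-\delta)+\int_Ig\ge\int_Ig$, that is,
$$\int_Iu_1(1,w)\,dw+\int_Iu_1(y,1)\,dy\ \ge\ \iint_{I^2}x_1.$$
The left side equals $2\delta\,\mathbb E_\nu u_1$. Add the corresponding inequality for bidder 2. By Step 1, $x_1+x_2=1$ on $I^2$, so $\mathbb E_\nu(u_1+u_2)\ge\delta/2$. Expected revenue under $\nu$ is therefore at most $1-\delta/2=2\mu-1$, a contradiction. $\square$
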